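\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,array}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\mref}{\mu_{\mathrm{ref}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\SubOpt}{SubOpt}

\title{A Short Proof of Corruption Robustness for\\ Offline Reinforcement Learning with Human Feedback}
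\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit offline reinforcement learning with human feedback (RLHF) in a linear MDP with unknown transitions, where an adversary may replace an $\eps$-fraction of the labeled trajectory pairs. Mandal, Nika, Kamalaruban, Singla and Radanovi\'c gave suboptimality bounds of order $\eps^{1-o(1)}$, $\eps^{1/4}$ and $\eps^{1/2}$ under three coverage conditions, using three algorithms and several tools from robust statistics. We obtain all three guarantees from one short argument, with the rates $\eps$, $\eps^{1/2}$ and $\eps^{1/2}$. Everything the learner needs is an average of a bounded function, and corruption moves such an average by $O(\eps)$. Ordinary maximum likelihood followed by a convex actor--critic method therefore suffices. The proof needs no robust estimator or offline RL oracle, and its only probabilistic tool is Bernstein's inequality.
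\end{abstract}

\section{Introduction}

Offline RLHF learns a policy from a fixed collection of trajectory pairs, each labeled with a human preference. Such collections are hard to audit. Annotators make mistakes, and an attacker may tamper with the labels or with the trajectories. One therefore wants the quality of the learned policy to decline slowly with the fraction $\eps$ of bad records.

Mandal et al.~\cite{MNK+25} gave the first guarantees of this kind for linear MDPs. Their main result consists of the three bounds in Table~\ref{tab}. To learn the reward they combine robust covariance estimation, whitening, filtering and trimmed maximum likelihood. To learn the policy they call a robust offline RL oracle, either directly, or through Gaussian smoothing, or through a new primal--dual method that supplies subgradients. This raises a question: \emph{how much of this machinery do the guarantees require?}

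\begin{table}[t]
\centering\small
\begin{tabular}{m{9.5em}|m{17em}|m{11em}}\hline\hline
Coverage & Gap in \cite{MNK+25} & Gap proved here\\\hline\hline
Uniform ($\xi$) & $O\big(\kappa\,\frac{H^3+\sqrt{Hd}}{\xi}\,\eps^{1-o(1)}\big)$\newline (Theorem 3.3, Proposition 3.5) & $O\big(\kappa\frac{\sqrt H}{\xi}\,\eps\big)$\newline (Proposition~\ref{prop:uniform})\\\hline
Relative condition number ($\alpha$) & $\widetilde O\big(H^2d\kappa\sqrt{\alpha\eps}+H^{5/4}d^{3/4}(\alpha\eps)^{1/4}\big)$\newline (Theorem 4.3, Proposition 4.5) & $O(\kappa\sqrt{\alpha\eps})$\newline (Theorem~\ref{thm:main})\\\hline
Generalized coverage ratio ($\nu$), with $\alpha$ & $O\big(\nu\kappa\sqrt\eps H^2d^{3/2}\big)$ for constant $\alpha$\newline (Theorem 5.1, Proposition 5.4) & $O(\kappa\sqrt{\alpha\eps})$\newline (Section~\ref{sec:ratio})\\\hline
\end{tabular}
\caption{Suboptimality for large samples, with horizon $H$, feature dimension $d$ and link constant $\kappa$. In the first row \cite{MNK+25} write $e^{2L}$ for the link constant; see Section~\ref{sec:uniform}. Every entry of the last column is attained by Algorithm~\ref{alg:ac}, which makes no oracle calls.}\label{tab}
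\end{table}

We show that none of it is needed. The model bounds the features and the parameters, so a corrupted record has bounded influence on every statistic we use. The proof has three steps: (1) a uniform deviation bound for corrupted averages, (2) its application to the log-loss and to a Bellman residual, and (3) a regret bound for the actor. It gives the following results.
\begin{enumerate}
\item Under \emph{uniform coverage}, the gap is linear in $\eps$. This holds with one call to an oracle, as in \cite{MNK+25}, and also without an oracle.
\item Under a \emph{low relative condition number}, the gap is $O(\kappa\sqrt{\alpha\eps})$. The $\eps^{1/4}$ term disappears, and $\widetilde O(Hd/\eps)$ samples suffice.
\item The guarantee under a \emph{bounded generalized coverage ratio} is a corollary of the previous one.
\end{enumerate}
We prove these guarantees for our own polynomial-time algorithms. Some change of algorithm is necessary, because Algorithms 3 and 4 of \cite{MNK+25} can fail even with an exact oracle (Appendix~\ref{app:ties}). We compare the statements term by term after each theorem. We neither use nor reprove the auxiliary results of \cite{MNK+25}, such as the oracle of their Theorem 5.3.

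\subsection{Related Work}

\textbf{Corruption robust RLHF}: The closest earlier simplification is by Zhou, Wu and Orabona~\cite{ZWO25}. They showed that ordinary maximum likelihood attains the rates $\eps$ and $\sqrt\eps$, and they noted that the analysis in \cite{MNK+25} has gaps. Their model is a contextual bandit in which only labels are corrupted. Section~\ref{sec:uniform} carries their observation over to corrupted trajectories. Unknown transitions learned from corrupted data, the subject of Section~\ref{sec:rcn}, do not arise in their setting. Nika et al.~\cite{NMK+26} extend the approach of \cite{MNK+25}, with robust subroutines, to Markov games.

\textbf{Preference-based RL}: Pessimism around a maximum likelihood reward, measured against a reference policy, comes from \cite{ZJJ23,ZUK+24}. Our likelihood confidence set is that of \cite{ZUK+24}, widened for corruption as in \cite{MNK+25}. Kang and Oh~\cite{KO25} and Ren and Xie~\cite{RX26} analyze actor--critic methods on clean preference data. Our critic has the same objective as theirs.

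\textbf{Pessimistic actor--critic methods}: The idea of viewing an inexact critic as an exact one for a perturbed reward is from \cite{ZWB21,XCJ+21}, and pessimism relative to the behavior policy is from \cite{CXJA22}. Measuring Bellman error by maximizing over an auxiliary function goes back to \cite{ASM08}. Our actor is the lazy projection method of \cite{Zin03}. For corrupted data with observed rewards, robust regression has been combined with value iteration~\cite{ZCZS22} and with an actor--critic method~\cite{TNR+26}. What we add is a convex test on the \emph{difference} of the Bellman residuals of the two trajectories in a pair, with a tolerance that grows linearly in the test vector. This test replaces robust regression, and it lets one coverage condition control both rewards and transitions.

\section{Preliminaries}

\textbf{Markov Decision Process}: We consider an episodic MDP with state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$ and unknown kernels $P_h$. A trajectory is any sequence $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, and $r^\star(\tau)=\sum_h r^\star_h(s_h,a_h)$ is its reward.

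\textbf{Policy}: Policies may be randomized and history-dependent. In particular, we may draw one of several policies at the start of an episode and follow it throughout. The gap $\SubOpt(\pi,\pi^\dagger)$ is the expected reward of a target policy $\pi^\dagger$ minus that of $\pi$.

\textbf{Notation}: The norm $\norm\cdot$ is Euclidean, $\norm z_\Sigma^2=z^\top\Sigma z$, and $\osc(v)=\sup v-\inf v$. The letter $C$ and the symbol $\lesssim$ refer to universal constants. Throughout, $\eps,\delta\in(0,1/2]$.

\subsection{Offline RLHF}

The clean data are $N$ independent records $(\tau^0,\tau^1,o)$. The two trajectories are drawn independently from behavior policies $\mu_0$ and $\mu_1$.

\begin{assumption}[Preferences]
The label $o\in\{\pm1\}$ equals $1$ with probability $\sigma(r^\star(\tau^1)-r^\star(\tau^0))$, where $\sigma(t)=1/(1+e^{-t})$.
\end{assumption}

As in \cite{MNK+25}, the learner is given a reference policy's trajectory distribution $\mref$. We need only one draw $\tau^{\rm ref}\sim\mref$ per record, which we regard as part of that record. For the usual choice $\mref=\mu_1$ we set $\tau^{\rm ref}=\tau^1$, so nothing beyond the dataset is required.

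\subsection{Contamination Model}

\begin{assumption}[$\eps$-corruption]
After seeing all the clean records, an adversary replaces at most $\eps N$ of them by arbitrary trajectories and labels.
\end{assumption}

We write $\E$ for the expectation over one clean record and $\hE$ for the average over the corrupted dataset.

\subsection{Parametric Markov Decision Processes}

\begin{definition}[Linear MDP~\cite{JYWJ20}]
There is a known map $\phi:\mathcal S\times\mathcal A\to\R^d$ with $\norm{\phi(s,a)}\le1$ such that $r^\star_h(s,a)=\phi(s,a)^\top\theta_h^\star$ and $P_h(\cdot\mid s,a)=\phi(s,a)^\top\psi_h(\cdot)$. Here $\norm{\theta^\star_h}\le\sqrt d$, and the vector measure $\psi_h$ has mass at most $\sqrt d$ in the usual sense that $\norm{\int v\,d\psi_h}\le\sqrt d\,\norm v_\infty$.
\end{definition}

Let $\phi(\tau)\in\R^{Hd}$ stack the $H$ features along $\tau$, and let $m(\pi)=\E_{\tau\sim\pi}\phi(\tau)$. The value of $\pi$ under a reward parameter $\theta$ is $V^\pi(\theta)=m(\pi)^\top\theta$. Set
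\[
\Theta=\{\theta:\norm{\theta_h}\le\sqrt d\ \ \forall h\},\qquad x=\phi(\tau^1)-\phi(\tau^0),\qquad \Sigma=\E\,xx^\top,\qquad \Sigma_h=\E\,x_hx_h^\top ,
\]
where $x_h$ is the $h$-th block of $x$. Let $\varrho\le2$ be the diameter of the range of $\phi$. We assume $\varrho>0$, since otherwise all policies are optimal. The supremum of $|x^\top\theta|$ over $\theta\in\Theta$ and all pairs of trajectories is $\varrho H\sqrt d$. Define
\[
B=\max\{1,\varrho H\sqrt d\},\qquad \kappa=\frac1{\sigma'(B)}=2+2\cosh B,\qquad \iota=c_0\,\frac{Hd}{N}\log\frac{2HdN}{\delta},
\]
where $c_0$ is a large universal constant. Thus $\kappa$ is the link constant of \cite{MNK+25}, the bound on $(\sigma^{-1})'$ over the preference probabilities that the model allows. Rounding $B$ up to $1$ changes it by a factor less than $2$. Note that $B^k=O(\kappa)$ for every fixed $k$. Since no gap exceeds $B$, our bounds are trivial when $\iota>1$, and we assume $\iota\le1$.

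\section{Robust RLHF with Uniform Coverage}\label{sec:uniform}

Our first algorithm ignores the corruption. It fits the reward by minimizing the log-loss $\ell_\theta=-\log\sigma(o\,x^\top\theta)$, and then optimizes the fitted reward.

\begin{algorithm}[ht]
\caption{Plug-in Maximum Likelihood}\label{alg:mle}
\KwIn{Corrupted dataset, offline RL method \texttt{RobRL}.}
Compute $\htheta\in\arg\min_{\theta\in\Theta}\hE\,\ell_\theta$.\\
\Return the policy $\tpi$ that \texttt{RobRL} produces for the reward parameter $\htheta$.
\end{algorithm}

The next lemma is the only place where the adversary enters the analysis. The proofs for this section are in Appendix~\ref{app:uniform}.

\begin{lemma}\label{lem:dev}
Let $\mathcal G$ be a class of functions of one record, bounded in absolute value by $G$. Suppose $\mathcal G$ contains a $(G/N)$-net in the supremum norm of size $\mathcal N$, where $\log(6\mathcal N/\delta)\le N\iota$. With probability at least $1-\delta/3$, for every corruption and every $g\in\mathcal G$,
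\[
|\hE g-\E g|\le 2\eps\norm g_\infty+\sqrt{2\iota\,\E g^2}+5G\iota .
\]
\end{lemma}

Applied to the log-loss, it controls the reward error without any coverage condition.

\begin{lemma}\label{lem:reward}
With probability at least $1-\delta/3$, every $\theta\in\Theta$ satisfies
\[
\frac{\norm{\theta-\theta^\star}_\Sigma^2}{4\kappa}\le \hE(\ell_\theta-\ell_{\theta^\star})+2\eps\sup_x|x^\top(\theta-\theta^\star)|+14B\iota ,
\]
where $x$ ranges over the feature differences of all pairs of trajectories.
\end{lemma}

\begin{assumption}[Uniform Coverage]\label{asn:uniform}
All trajectories satisfy $\norm{\phi(\tau)}\le L$, and $\norm z_\Sigma^2\ge\xi L\norm z^2$ for every $z$ in the span of the feature differences $x$.
\end{assumption}

In \cite{MNK+25} the inequality is required for all $z$. We use this weaker form because $x_h^\top\psi_h(\mathcal S)=0$ in every linear MDP, so $\Sigma$ always has a kernel.

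\begin{theorem}\label{thm:uniform}
Let Assumption~\ref{asn:uniform} hold, and suppose \texttt{RobRL} returns an $f(\eps)$-optimal policy for the reward it is given. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:mle} satisfies, for every $\pi^\dagger$,
\[
\SubOpt(\tpi,\pi^\dagger)\le f(\eps)+C\kappa\frac{\sqrt H}{\xi}\,(\eps+\sqrt\iota).
\]
If $N\ge H^{3/2}(d+\log(1/\delta))/\eps^2$, the last term is $O\big(\kappa\sqrt{Hd}\,\frac\eps\xi\sqrt{\log(e/\eps)}\big)$.
\end{theorem}

This gives Theorem 3.3 of \cite{MNK+25} without the condition $\xi\ge5\eps$, and with $\sqrt{\log(e/\eps)}$ in place of the larger factor $\exp\sqrt{\log(1/2\delta\eps)}$. Their statement has $e^{2L}$ where we have $\kappa$, because their proof takes $|x^\top\theta|\le L$ for all parameters under consideration. In that case $\kappa\lesssim e^{2L}$. If the inequality is known only for $\theta^\star$, we replace $\Theta$ by the convex subset on which it holds and $B$ by $\max\{1,L\}$, and the proof is unchanged. Without such an inequality the factor $e^{2L}$ is too small (Appendix~\ref{app:kappa}).

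\section{Low Relative Condition Number}\label{sec:rcn}

We now assume that the data cover only the target policy, and we remove the oracle.

\begin{assumption}[Relative Condition Number]\label{asn:rcn}
For some $\alpha\ge1$, independent trajectories $\tau\sim\pi^\dagger$ and $\tau'\sim\mref$ satisfy
$\E\big[(\phi(\tau)-\phi(\tau'))(\phi(\tau)-\phi(\tau'))^\top\big]\preccurlyeq\alpha\Sigma$.
\end{assumption}

We use only the following consequence, which is Jensen's inequality:
\begin{equation}\label{eq:cover}
|(m(\pi^\dagger)-m(\mref))^\top z|\le\sqrt\alpha\,\norm z_\Sigma\qquad\text{for all }z.
\end{equation}

\textbf{The actor}: Let $p_s(u)$ be the Euclidean projection of $u\in\R^d$ onto $K_s=\mathrm{conv}\{\phi(s,a):a\in\mathcal A\}$. For $\omega\in\R^{Hd}$, the policy $\pi_\omega$ plays, in state $s$ at step $h$, an action distribution whose mean feature is $p_s(\omega_h)$.

\textbf{The critic}: Fix the scales
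\[
b=B/H,\qquad W=2\sqrt d\,B,\qquad U=(2+b)W,\qquad M=2bB(2+b).
\]
A critic is a pair $(\theta,w)\in\Theta\times\R^{Hd}$ with $\norm{w_h}\le W$ for all $h$. Together with $\omega$, it defines state values $v_h(s)=p_s(\omega_h)^\top w_h$, with $v_{H+1}=0$. It also defines a total advantage and a paired Bellman residual:
\[
A(\tau)=\sum_{h=1}^H\big(\phi(s_h,a_h)^\top w_h-v_h(s_h)\big),\qquad
R_h=x_h^\top(w_h-\theta_h)-v_{h+1}(s^1_{h+1})+v_{h+1}(s^0_{h+1}).
\]
Put $g_{h,z}=(x_h^\top z)(R_h-\frac12x_h^\top z)$. We call the critic \emph{feasible} if no linear function of $x_h$ predicts its residual well, meaning that
\begin{equation}\label{eq:test}
\hE\,g_{h,z}\le\zeta(z):=4\eps M\varrho\norm z+18M^2\iota\qquad\text{for all $h$ and all }\norm z\le U .
\end{equation}

\begin{algorithm}[ht]
\caption{Actor--Critic with Paired Residuals}\label{alg:ac}
\KwIn{Corrupted dataset, $\eps$, $\delta$, a nonempty closed convex set $\calC\subseteq\Theta$.}
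Set $T=HN$, $\eta=1/(W\sqrt T)$ and $\omega^1=0$.\\
\For{$t=1,\dots,T$}{
Among the critics with $\theta\in\calC$ that are feasible for $\omega^t$, let $(\theta^t,w^t)$ maximize $\hE A(\tau^{\rm ref})$.\\
Set $\omega^{t+1}=\omega^t+\eta w^t$.}
\Return the uniform mixture $\tpi$ of $\pi_{\omega^1},\dots,\pi_{\omega^T}$.
\end{algorithm}

For fixed $\omega$, the objective and each constraint in \eqref{eq:test} are affine in $(\theta,w)$. Finding the most violated constraint at step $h$ is a concave maximization over a ball in $\R^d$. Each round is therefore a convex program in $2Hd$ variables with polynomial-time separation. Like \cite{MNK+25}, we treat convex programs as solved exactly.

To analyze the critic, we define a centered backup and the associated Bellman error:
\[
\calP_hv=\int(v-\inf v)\,d\psi_h,\qquad \Delta_h=w_h-\theta_h-\calP_hv_{h+1},\qquad \Delta=(\Delta_1,\dots,\Delta_H).
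\]
The first lemma says that the test accepts exact critics and rejects inaccurate ones. The proofs for this section are in Appendix~\ref{app:rcn}.

\begin{lemma}\label{lem:critic}
With probability at least $1-2\delta/3$, the following hold for all $\omega$ with $\max_h\norm{\omega_h}\le\sqrt T$.
\begin{enumerate}
\item[(a)] Every $\theta\in\Theta$ is part of a feasible critic $(\theta,w)$ with $\Delta=0$.
\item[(b)] Every feasible critic has $\norm\Delta_\Sigma\le12HM\sqrt{\eps+\iota}$. Under Assumption~\ref{asn:uniform} it also has $\norm\Delta_\Sigma\le32HM\sqrt{\alpha_0}\,(\eps+\sqrt\iota)$, where $\alpha_0=4\sqrt H/\xi$.
\item[(c)] Every critic has $|\hE A(\tau^{\rm ref})-\E A(\tau^{\rm ref})|\le14B^2(\eps+\sqrt\iota)$.
\end{enumerate}
\end{lemma}

The second lemma is deterministic. It shows that Bellman error costs no more than reward error of the same size.

\begin{lemma}\label{lem:actor}
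On the event of Lemma~\ref{lem:critic}, for every $\theta^\circ\in\calC$ and every $\pi^\dagger$ satisfying \eqref{eq:cover},
\[
V^{\pi^\dagger}(\theta^\circ)-V^{\tpi}(\theta^\circ)\le\sqrt\alpha\,\max_t\big(\norm{\theta^t-\theta^\circ}_\Sigma+\norm{\Delta^t}_\Sigma\big)+30B^2(\eps+\sqrt\iota).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:ac} with $\calC=\{\theta\in\Theta:\hE\ell_\theta\le\hE\ell_{\htheta}+4B\eps+14B\iota\}$. With probability at least $1-\delta$, for all $\pi^\dagger$ and $\alpha$ that satisfy Assumption~\ref{asn:rcn},
\[
\SubOpt(\tpi,\pi^\dagger)\le\big(11\sqrt{\kappa B}+27HM\big)\sqrt{\alpha(\eps+\iota)}\le C\kappa^{2/3}\sqrt{\alpha(\eps+\iota)} .
\]
In particular, the gap is $O(\kappa\sqrt{\alpha\eps})$ once $N\ge\widetilde\Omega(Hd/\eps)$.
\end{theorem}

The term $HM$ is the price of the unknown transitions. It is at most $32H^2d^{3/2}$ and at most $6B^3$. The second inequality of the theorem absorbs it into $\kappa$, which is exponential in $B$ both here and in \cite{MNK+25}.

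For $N\ge\widetilde\Omega(H^{3/2}d^5/\eps^3)$, Theorem 4.3 of \cite{MNK+25} bounds the gap by $f(\eps)+8\sqrt{f(\eps)}(Hd)^{1/4}$ plus
\begin{equation}\label{eq:theirs}
c\kappa\sqrt\alpha\,\Big(\sqrt{\eps H}\,d^{1/4}+\sqrt{(d/N)\log(HdN/\delta)}\Big).
\end{equation}
At that sample size $\iota\le\eps$, so our bound is at most \eqref{eq:theirs} alone. This gives the guarantee of their theorem for every oracle accuracy $f$, and that of their Proposition 4.5.\footnote{The normalization $\alpha\ge1$ serves only to absorb the last term of Lemma~\ref{lem:actor}. In \cite{MNK+25}, expectations under $\mref$ are computed exactly. If we do the same, the proof of that lemma gives $HW/\sqrt T$ for this term, which is at most $f(\eps)$ once $T\ge(HW/f(\eps))^2$. The comparison then holds for all $\alpha>0$, with $T$ included in the logarithm in $\iota$.}

Algorithm~\ref{alg:ac} can also serve as the oracle in Algorithm~\ref{alg:mle}.

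\begin{proposition}\label{prop:uniform}
Let Assumption~\ref{asn:uniform} hold, and run Algorithm~\ref{alg:ac} with $\calC=\{\htheta\}$. With probability at least $1-\delta$, for every $\pi^\dagger$,
\[
\SubOpt(\tpi,\pi^\dagger)\le C\kappa\frac{\sqrt H}\xi\,(\eps+\sqrt\iota).
\]
\end{proposition}

For $N\ge\widetilde\Omega(d/\eps^2)$ this is $O(\kappa H\eps/\xi)$, which gives Proposition 3.5 of \cite{MNK+25}. For $N\ge\widetilde\Omega(Hd/\eps^2)$ it is the first entry in the last column of Table~\ref{tab}.

\section{Bounded Generalized Coverage Ratio}\label{sec:ratio}

To reach the rate $\sqrt\eps$, Mandal et al.\ keep Assumption~\ref{asn:rcn} and ask for an oracle that also returns subgradients. Their Theorem 5.1 then bounds the gap by $2f(\eps)$ plus \eqref{eq:theirs}.

Theorem~\ref{thm:main} gives this bound with no oracle and for every $N$, provided $\kappa\ge H^{3/2}$, since then $\kappa^{2/3}\sqrt H\le\kappa$. The proviso can fail only if all features lie within $\frac{3\log H}{2H\sqrt d}$ of one another. In that degenerate case we obtain the bound as displayed when $\iota\le\eps$, and otherwise with $Hd/N$ in place of $d/N$. The covering argument in \cite{MNK+25} also yields $Hd/N$ once its net is counted in $\R^{Hd}$, where $\theta$ lives.

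They construct their oracle under one further condition.

\begin{assumption}[Bounded Generalized Coverage Ratio]\label{asn:ratio}
Let $u=\phi(\tau^0)+\phi(\tau^1)$. There is a vector $y$ with $\norm y^2<\nu$ and $m(\pi^\dagger)=\E[uu^\top]\,y$.
\end{assumption}

Theorem~\ref{thm:main} makes this condition unnecessary. The next statement, proved in Appendix~\ref{app:ratio}, confirms that their final bound follows at their sample size for every value of $\nu$.

\begin{proposition}\label{prop:ratio}
Let Assumptions~\ref{asn:rcn} and~\ref{asn:ratio} hold, and let $N\ge\widetilde\Omega(H^2d^4\nu^4/\eps^2)$. With probability at least $1-\delta$, the policy of Theorem~\ref{thm:main} satisfies
\[
\SubOpt(\tpi,\pi^\dagger)\lesssim\kappa\sqrt\alpha\cdot\nu\sqrt\eps\,H^2d^{3/2}.
\]
If $\nu\ge1$, it satisfies $\SubOpt(\tpi,\pi^\dagger)\lesssim\kappa\sqrt{\alpha\eps}$.
\end{proposition}

This is Proposition 5.4 of \cite{MNK+25}, whose $O(\cdot)$ treats $\kappa$ and $\alpha$ as constants.

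\section{Conclusion}

In a linear MDP, boundedness is enough to make offline RLHF robust to corruption. One deviation inequality handles corrupted labels and corrupted transitions, and the relative condition number alone gives the rate $\sqrt\eps$, which \cite{MNK+25} obtained only under an additional coverage assumption.

We have not optimized the polynomial $HM$. Robust estimators may still improve it, and they remain relevant when features are unbounded. It would also be interesting to find nonlinear models in which the test \eqref{eq:test} remains tractable.

\appendix

\section{Missing Proofs from Section~\ref{sec:uniform}}\label{app:uniform}

\subsection{Proof of Lemma~\ref{lem:dev}}

\begin{proof}
Bernstein's inequality \cite[Section 2.8]{BLM13} concerns $N$ i.i.d.\ variables that have variance at most $s^2$ and lie within $c$ of their mean. It states that their average is within $\sqrt{2s^2t/N}+2ct/(3N)$ of the mean with probability at least $1-2e^{-t}$.

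Take $t=N\iota$ and $c=2G$, and apply a union bound. With probability at least $1-\delta/3$, the clean average of each $g$ in the net is within $\sqrt{2\iota\,\E g^2}+\frac43G\iota$ of $\E g$. Passing from the net to all of $\mathcal G$ adds at most $(2+\sqrt{2\iota})G/N\le(2+\sqrt2)G\iota$. Finally, replacing $\eps N$ records moves the average of $g$ by at most $2\eps\norm g_\infty$.
\end{proof}

\textbf{The net condition}: We apply the lemma to three classes: the functions $\ell_\theta-\ell_{\theta^\star}$, the functions $g_{h,z}$, and the functions $A(\tau^{\rm ref})$. Each is indexed by at most $h$ and $(\theta,w,\omega,z)$, and the latter has at most $4Hd$ coordinates and norm at most $(2HdN)^{O(1)}$. The maps $\log\sigma$ and $p_s$ are $1$-Lipschitz and $\norm{p_s}\le1$, so each class is $(2Hd)^{O(1)}$-Lipschitz in these coordinates for the supremum norm. In each case we use a bound $G\ge H^{-2}$. The volume bound for Euclidean balls thus gives $\log\mathcal N\lesssim Hd\log(2HdN)$, and the net condition holds when $c_0$ is large enough.

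\subsection{Proof of Lemma~\ref{lem:reward}}

\begin{proof}
Let $g=\ell_\theta-\ell_{\theta^\star}$. Then $|g|\le|x^\top(\theta-\theta^\star)|\le2B$. The population loss has zero gradient at $\theta^\star$, and on $\Theta$ its Hessian is $\E[\sigma'(x^\top\theta)xx^\top]\succcurlyeq\Sigma/\kappa$. Hence
\[
\E g\ge\norm{\theta-\theta^\star}_\Sigma^2/(2\kappa).
\]
Since $e^{-g}$ is a likelihood ratio, $\E e^{-g}=1$. We also have $e^{-t}-1+t\ge t^2/(2+|t|)$ for all $t$. For $t\le0$ this follows from the Taylor series, and for $t\ge0$ it is a rearrangement of $\tanh(t/2)\le t/2$. Therefore $\E g=\E[e^{-g}-1+g]\ge\E g^2/(4B)$. Lemma~\ref{lem:dev} with $G=2B$ now gives
\[
\E g-\hE g\le2\eps\norm g_\infty+\sqrt{8B\iota\,\E g}+10B\iota\le2\eps\norm g_\infty+\tfrac12\E g+14B\iota .
\]
Rearrange and use the lower bound on $\E g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

\begin{proof}
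Let $\Pi$ be the orthogonal projection of $\R^d$ onto the span of the vectors $\phi(s,a)-\phi(s',a')$. Applied blockwise, it projects $\R^{Hd}$ onto the span of the differences $x$. We have $\sup_x\norm x^2=H\varrho^2\le2L\cdot2\sqrt H$. With $\alpha_0=4\sqrt H/\xi$, Assumption~\ref{asn:uniform} therefore gives
\begin{equation}\label{eq:unif}
\sup_x|x^\top z|\le\sqrt H\varrho\,\norm{\Pi z}\le\sqrt{\alpha_0}\,\norm z_\Sigma\qquad\text{for all }z .
\end{equation}
The left side is at least $\norm z_\Sigma$, so $\alpha_0\ge1$.

Let $D=\norm{\htheta-\theta^\star}_\Sigma$. Since $\hE(\ell_{\htheta}-\ell_{\theta^\star})\le0$, Lemma~\ref{lem:reward} and \eqref{eq:unif} give $D^2\le8\kappa\eps\sqrt{\alpha_0}\,D+56\kappa B\iota$. Hence $D\lesssim\kappa\sqrt{\alpha_0}(\eps+\sqrt\iota)$. The vector $m(\pi^\dagger)-m(\tpi)$ is an average of differences $x$, so by \eqref{eq:unif},
\[
\SubOpt(\tpi,\pi^\dagger)\le V^{\pi^\dagger}(\htheta)-V^{\tpi}(\htheta)+\sqrt{\alpha_0}\,D\le f(\eps)+C\kappa\alpha_0(\eps+\sqrt\iota).
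\]
For the last claim, note that $\iota$ decreases in $N$. At $N=H^{3/2}(d+\log(1/\delta))/\eps^2$ we have $\log(2HdN/\delta)\lesssim\sqrt H(d+\log(1/\delta))\log(e/\eps)$, and so $\iota\lesssim d\eps^2\log(e/\eps)$.
\end{proof}

\subsection{The Link Constant}\label{app:kappa}

This example, which no proof uses, shows that $\kappa$ cannot in general be replaced by $e^{2L}$ in Theorem~\ref{thm:uniform}. Take $H=1$, one state, and three actions with features $e_1,e_2,e_3\in\R^d$. Let $\mu_0$ play action $3$ and let $\mu_1$ be uniform on $\{1,2\}$. Then $L=1$ and $\xi=1/2$. Let $\theta^\star=\frac{\sqrt d}2(e_i-e_3)$ with $i\in\{1,2\}$ unknown, and let $\eps=2e^{-\sqrt d/2}$.

A clean label is $-1$ with probability at most $\eps/2$. For large $N$ the adversary can, with high probability, set every label to $+1$ and so hide $i$. For one value of $i$, any learner then loses at least $\sqrt d/4$ with probability at least $1/3$, even with an exact oracle. A bound of order $\sqrt d\,e^{2L}\eps^{1-o(1)}/\xi$ would tend to zero as $d$ grows.

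\section{Missing Proofs from Section~\ref{sec:rcn}}\label{app:rcn}

Since $\varrho\sqrt d\le b$, our scales satisfy
\begin{equation}\label{eq:scales}
\varrho W\le2bB\le M/2,\qquad \varrho U\le M,\qquad 4B^2\le HM\le6B^3 .
\end{equation}
The definition of a linear MDP gives
\begin{equation}\label{eq:backup}
\phi(s,a)^\top\calP_hv=\E_{s'\sim P_h(\cdot\mid s,a)}v(s')-\inf v,\qquad\norm{\calP_hv}\le\sqrt d\,\osc(v).
\end{equation}
Every critic has $\osc(v_h)\le\varrho W$, and hence $\norm{\Delta_h}\le W+\sqrt d+bW\le U$.

\subsection{Proof of Lemma~\ref{lem:critic}}

\begin{proof}
By \eqref{eq:backup}, the conditional mean of $R_h$ given the two state--action pairs at step $h$ is $x_h^\top\Delta_h$. Thus
\[
\E g_{h,z}=z^\top\Sigma_h\Delta_h-\tfrac12\norm z_{\Sigma_h}^2 .
\]
By \eqref{eq:scales}, $|R_h|\le3\varrho W\le\frac32M$ and $|x_h^\top z|\le M$. It follows that $|g_{h,z}|\le2M|x_h^\top z|\le2M\varrho\norm z\le2M^2$. Apply Lemma~\ref{lem:dev} with $G=2M^2$, and use $\sqrt{8M^2\iota}\,\norm z_{\Sigma_h}\le\frac14\norm z_{\Sigma_h}^2+8M^2\iota$. Simultaneously for all critics and all $\omega,h,z$, we obtain
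\begin{equation}\label{eq:sandwich}
\Big|\hE g_{h,z}-z^\top\Sigma_h\Delta_h+\tfrac12\norm z_{\Sigma_h}^2\Big|\le\tfrac14\norm z_{\Sigma_h}^2+\zeta(z).
\end{equation}

(a) Define $w_h=\theta_h+\calP_hv_{h+1}$ for $h=H,\dots,1$, so that $\Delta=0$. By \eqref{eq:backup}, $\osc(v_h)\le b+\osc(v_{h+1})$, and so $\osc(v_h)\le B$ for all $h$. Hence $\norm{w_h}\le\sqrt d(1+B)\le W$, and $(\theta,w)$ is a critic. With $\Delta_h=0$, inequality \eqref{eq:sandwich} implies \eqref{eq:test}.

(b) Take $z=\Pi\Delta_h$, which has norm at most $U$ and satisfies $x_h^\top z=x_h^\top\Delta_h$. Then \eqref{eq:sandwich} and \eqref{eq:test} give $\frac14\norm{\Delta_h}_{\Sigma_h}^2\le2\zeta(z)$, that is,
\[
\norm{\Delta_h}_{\Sigma_h}^2\le32\eps M\varrho\norm{\Pi\Delta_h}+144M^2\iota .
\]
We always have $\varrho\norm{\Pi\Delta_h}\le M$, so $\norm{\Delta_h}_{\Sigma_h}\le12M\sqrt{\eps+\iota}$. Under Assumption~\ref{asn:uniform}, inequality \eqref{eq:unif} for a vector supported on block $h$ gives $\varrho\norm{\Pi\Delta_h}\le\sqrt{\alpha_0}\norm{\Delta_h}_{\Sigma_h}$, so $\norm{\Delta_h}_{\Sigma_h}\le32M\sqrt{\alpha_0}\,\eps+12M\sqrt\iota$. In both cases we finish with the triangle inequality $\norm\Delta_\Sigma\le\sum_h\norm{\Delta_h}_{\Sigma_h}$.

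(c) We have $|A|\le H\varrho W\le2B^2$. Lemma~\ref{lem:dev} bounds the deviation by $2B^2(2\eps+\sqrt{2\iota}+5\iota)\le14B^2(\eps+\sqrt\iota)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:actor}}

\begin{proof}
\emph{The meaning of $A$.} Write $A(\tau)=\sum_h\big(\phi(s_h,a_h)^\top w_h-v_{h+1}(s_{h+1})\big)-v_1(s_1)$. By \eqref{eq:backup}, its mean under a policy $\pi$ is $m(\pi)^\top(\theta+\Delta)$ plus a constant that does not depend on $\pi$. Its mean under $\pi_\omega$ is zero, by the definition of $v_h$. This gives the performance difference identity~\cite{KL02} in the form
\begin{equation}\label{eq:pd}
\E_{\tau\sim\pi}A(\tau)=(m(\pi)-m(\pi_\omega))^\top(\theta+\Delta).
\end{equation}

\emph{The critic.} Abbreviate $m^\dagger=m(\pi^\dagger)$, $m^{\rm ref}=m(\mref)$ and $m^t=m(\pi_{\omega^t})$, and let $A^t$ be the advantage chosen in round $t$. We have $\norm{\omega_h^t}\le\eta TW=\sqrt T$, so Lemma~\ref{lem:critic} applies. By part (a), a critic with reward $\theta^\circ$ and zero Bellman error is a candidate in round $t$. Comparing it with the maximizer, using part (c) and \eqref{eq:pd}, gives
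\[
(m^{\rm ref}-m^t)^\top\theta^\circ\le(m^{\rm ref}-m^t)^\top(\theta^t+\Delta^t)+28B^2(\eps+\sqrt\iota).
\]
Add $(m^\dagger-m^{\rm ref})^\top\theta^\circ$ to both sides and use \eqref{eq:pd} for $\pi^\dagger$:
\begin{equation}\label{eq:round}
(m^\dagger-m^t)^\top\theta^\circ\le(m^\dagger-m^{\rm ref})^\top(\theta^\circ-\theta^t-\Delta^t)+\E_{\tau\sim\pi^\dagger}A^t(\tau)+28B^2(\eps+\sqrt\iota).
\end{equation}
By \eqref{eq:cover}, the first term on the right is at most $\sqrt\alpha\,(\norm{\theta^t-\theta^\circ}_\Sigma+\norm{\Delta^t}_\Sigma)$.

\emph{The actor.} Fix $h,s,a$, and let
\[
F(u)=\max_{p\in K_s}\big(p^\top u-\tfrac12\norm p^2\big)=\tfrac12\norm u^2-\tfrac12\mathrm{dist}(u,K_s)^2 .
\]
Its gradient is the $1$-Lipschitz map $p_s$, so $F(\omega_h^{t+1})\le F(\omega_h^t)+\eta\,p_s(\omega_h^t)^\top w_h^t+\frac12\eta^2W^2$. Also $F(0)\le0$ and $F(\omega_h^{T+1})\ge\eta\sum_t\phi(s,a)^\top w_h^t-\frac12$. Summing over $t$ yields
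\[
\sum_{t=1}^T\big(\phi(s,a)-p_s(\omega_h^t)\big)^\top w_h^t\le\frac1{2\eta}+\frac{\eta TW^2}2=W\sqrt T .
\]
Hence every trajectory satisfies $\frac1T\sum_tA^t(\tau)\le HW/\sqrt T=2B\sqrt{Hd/N}\le2B^2\sqrt\iota$. Averaging \eqref{eq:round} over $t$ proves the lemma, since $m(\tpi)=\frac1T\sum_tm^t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the events of Lemmas~\ref{lem:reward} and~\ref{lem:critic}, and put $\beta=4B\eps+14B\iota$. Lemma~\ref{lem:reward} gives
\[
\norm{\theta-\theta^\star}_\Sigma^2/(4\kappa)\le\hE\ell_\theta-\hE\ell_{\theta^\star}+\beta\qquad\text{for all }\theta\in\Theta .
\]
At $\theta=\htheta$ this shows that $\theta^\star\in\calC$. Every $\theta\in\calC$ has $\hE\ell_\theta\le\hE\ell_{\theta^\star}+\beta$, and so $\norm{\theta-\theta^\star}_\Sigma^2\le8\kappa\beta\le112\kappa B(\eps+\iota)$. Lemma~\ref{lem:actor} with $\theta^\circ=\theta^\star$, together with Lemma~\ref{lem:critic}(b), now gives
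\[
\SubOpt(\tpi,\pi^\dagger)\le\big(11\sqrt{\kappa B}+12HM\big)\sqrt{\alpha(\eps+\iota)}+30B^2(\eps+\sqrt\iota).
\]
By \eqref{eq:scales}, the last term is at most $15HM\sqrt{\alpha(\eps+\iota)}$. Finally, $\sqrt{\kappa B}+B^3\lesssim\kappa^{2/3}$ because $\kappa\ge e^B$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:uniform}}

\begin{proof}
Work on the same events. By \eqref{eq:unif}, every policy satisfies \eqref{eq:cover} with $\alpha=\alpha_0$. Apply Lemma~\ref{lem:actor} with $\theta^\circ=\theta^t=\htheta$, and use the second bound of Lemma~\ref{lem:critic}(b). This shows that $\tpi$ is $f$-optimal for $\htheta$, where $f\lesssim HM\alpha_0(\eps+\sqrt\iota)\lesssim\kappa\alpha_0(\eps+\sqrt\iota)$. Theorem~\ref{thm:uniform}, whose proof uses only the event of Lemma~\ref{lem:reward}, completes the argument.
\end{proof}

\subsection{Why the Algorithm Must Change}\label{app:ties}

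Algorithms 3 and 4 of \cite{MNK+25} return the oracle's policy for a single averaged reward. The following example, which no proof uses, shows that this step can fail.

Take $H=1$, one state, and actions $(i,j)\in\{-1,0,1\}\times\{\pm1\}$ with features $(1,i,j)/\sqrt3$. Let $\mu_0=\mu_1=\mref=\pi^\dagger$ be uniform on the two actions with $i=0$, so that $\alpha=1$. Let $\theta^\star=(0,\pm1,0)$. The clean data have the same law for both signs.

For every reward parameter some action with $i\ne0$ is optimal, and an exact oracle may always return such an action. For one of the two signs, the gap is then $1/\sqrt3$ with probability at least $1/2$. This holds however small $\eps$ and $f(\eps)$ are and however large $N$ is.

\section{Missing Proofs from Section~\ref{sec:ratio}}\label{app:ratio}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
The sample size gives $\iota\lesssim\eps^2/(Hd^3\nu^4)$. If $\nu\ge1$, then $\iota\lesssim\eps$, and both claims follow from Theorem~\ref{thm:main}.

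For general $\nu$, let $n=(\psi_1(\mathcal S),\dots,\psi_H(\mathcal S))$. Every trajectory has $n^\top\phi(\tau)=H$, so
\[
H=n^\top m(\pi^\dagger)=2H\,\E[u^\top y]\le4H\sqrt{H\nu}.
\]
Thus $\nu\ge1/(16H)$. Put $\Gamma=\nu\sqrt\eps H^2d^{3/2}$. Then $\sqrt\eps\le16\Gamma$ and $\iota\lesssim\Gamma^4/(\nu^8H^9d^9)\lesssim\Gamma^4$. If $\Gamma\le1$, Theorem~\ref{thm:main} bounds the gap by $C\kappa\sqrt\alpha\,\Gamma$. If $\Gamma>1$, the gap is at most $B\le\kappa\Gamma$.
\end{proof}

\end{document}
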